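# Near a Slow Reference, Second-Order Stationarity Implies Asymptotic Global Optimality for Floating-Base Robots with Full-Rank Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order (SO) partial derivatives of rigid-body dynamics are usually justified by faster local convergence of trajectory optimization. This paper proves a global benefit. The setting is continuous-time tracking of a smooth path over a long horizon $T$, with quadratic weights and no inequality constraints. The robot has a floating base in flight, or other velocity constraints, and all remaining directions are actuated. The curvature of the constraints, which is given by SO partials, is assumed to have full rank along the path.

In a tube around the reference whose radius is independent of $T$, every SO stationary trajectory is within $O(T^{-1/8})$ of the globally minimal cost. A first-order stationary trajectory in the same tube can cost on the order of $T$ times the minimum. A regularized Newton method with continuation reaches the $O(T^{-1/8})$ accuracy from rest in $O(T^4)$ steps. At the optimum, the local contraction factor of iLQR is $O(1/T)$ if the path obeys the constraints. Otherwise it is at least $1-O(1/T)$ for every step size.

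## I. Introduction

Whole-body motions are commonly optimized with iLQR, which keeps a first-order (FO) model of the dynamics. Differential Dynamic Programming (DDP) [1] also keeps the SO terms. Singh, Russell, and Wensing [2], [3] derived these terms analytically for floating-base trees, and Nganga and Wensing [4] showed how to obtain their contractions cheaply. The question considered here is what the terms provide once they are available.

Existing analyses give a partial answer. Baumgärtner et al. [5] characterize the local rate of iLQR by a matrix inequality, without estimating it for particular mechanisms. Roulet et al. [6] prove global convergence of iLQR when the linearized dynamics are surjective and controls are not penalized. Westenbroek et al. [7] give conditions under which FO stationary points are stabilizing. The linearization of a floating-base robot at rest is not controllable, even at fixed momentum, so the guarantee of Ref. [6] does not apply to it. For nonholonomic tracking, Colombo et al. [8] obtain only local optimality and report many local minima.

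The main contribution of this paper is a global guarantee for this underactuated case. For slow references and full-rank curvature, the negative curvature of the cost bounds the suboptimality of a stationary trajectory in a fixed tube (Theorem 1). Hence all local minimizers in the tube are asymptotically global ones. Under the same assumptions, a SO method finds a near-optimal trajectory in polynomially many steps (Theorem 2), and the contraction factor of iLQR tends to zero for feasible references but is at least $1-O(1/T)$ for infeasible ones (Theorem 3).

Several known ideas are used. The oscillating test variations come from Goh's condition [9] and the $\pi$-test of periodic control [10]. The hidden convexity resembles the S-procedure for shift-invariant forms [11]. Obtaining dual feasibility from a SO condition is familiar from low-rank semidefinite programming [12]. The limiting cost is a dynamic analogue of known asymptotics for approximating non-admissible curves [13], [14], which concern optimal values and not stationary points.

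The following sections state the problem and put the dynamics in a normal form. The optimality bound is then proved, followed by the algorithm and the analysis of iLQR.

## II. Rigid-Body Dynamics Background

**Rigid-Body Dynamics:** The configuration $q$ lies in a product of joint groups of dimension $n+k$. Its generalized velocity is $\dot q\in\mathbb R^{n+k}$, as in Ref. [2]. There are $k$ velocity constraints and $n$ torques:

$$\dot q=E(q)v+b(q)/T,\qquad \tau=\bar M(q)\dot v+\bar c(q;v,1/T).\tag{1}$$

All data are smooth, $E$ has rank $n$, $\bar M$ is invertible, and $\bar c$ is a vector of quadratic forms in $(v,1/T)$.

For a robot in flight with actuated joints, the motion of the center of mass decouples and is removed. Then $k=3$ and $v$ holds the joint rates. Let $R$ be the base attitude and $h/T$ the conserved angular momentum, for a fixed $h$. Let $M_b=[\,I\ \ M_{bj}\,]$ be the base rows of the mass matrix $M$. Eq. 1 holds with

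$$E=\begin{bmatrix}A\\ \mathbf 1\end{bmatrix},\quad A=-I^{-1}M_{bj},\quad b=\begin{bmatrix}I^{-1}R^\top h\\0\end{bmatrix},\quad \bar M=E^\top ME.$$

Eq. 1 also covers rolling constraints ($b=0$) and fixed-base arms ($k=0$), when gravity is compensated.

**Tracking:** A smooth path $q_r(\sigma)$, $\sigma\in[0,1]$, is traversed with $\sigma=t/T$, where $T$ is an integer. For invertible weights $W_i$, the cost of $\tau\in L^2$ is

$$J=\tfrac12\int_0^T|r|^2dt,\qquad r=\big(W_0(q\ominus q_r),\ W_1(\dot q-\dot q_r),\ W_2\tau\big).\tag{2}$$

Here $q\ominus q_r$ is a logarithm of $q_r^{-1}q$ of least norm. The robot starts at $q_r(0)$ with the admissible velocity that minimizes $|W_0(\dot q-\dot q_r)|$. The final state is free. The infimum of $J$ over all trajectories is $J^*$.

By rescaling time, this is equivalent to a unit-horizon problem with momentum $h$ and weights $W_0$, $W_1/T$, $W_2/T^2$. Large $T$ therefore describes either a slow maneuver or high-gain tracking.

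A *cell* is an interval $\Delta=[i,i+1]\subset[0,T]$ with integer $i$. A trajectory lies in the *tube* of radius $\delta$ if $\|r\|_{L^2(\Delta)}\le\delta$ for every cell. This allows costs up to $\delta^2T/2$.

**Hessians:** Let $H$ be the second variation of $J$, which DDP uses. Let $G$ be the Gauss–Newton form used by iLQR, that is, the squared $L^2$ norm of the first variation of $r$. Taking extrema over nonzero variations, define

$$m=\inf H/G,\qquad \rho(\alpha)=\sup|1-\alpha H/G|.\tag{3}$$

At a stationary trajectory, these numbers do not depend on how trajectories are parameterized. A stationary trajectory with $m\ge0$ is *SO stationary*. Every local minimizer in the tube has this property, and $m>0$ is what an unregularized DDP backward pass tests [1].

The *contraction factor* of iLQR with step size $\alpha>0$ is defined as $\rho(\alpha)$, the spectral radius of $\mathbf 1-\alpha G^{-1}H$. In discrete time, $\rho(1)$ is the common local rate of iLQR and of Gauss–Newton single and multiple shooting at a nondegenerate minimizer [5, Thm. 2].

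**Curvature:** Choose a smooth $k\times(n+k)$ matrix $\Pi_\sigma$ of rank $k$ with $\Pi_\sigma E=0$ at $q_r(\sigma)$. The *defect* of the reference and the *curvature* are

$$d_\sigma=\Pi_\sigma(q_r'-b),\qquad F_\sigma(u,u')=\Pi_\sigma[Eu,Eu'],$$

where $u,u'\in\mathbb R^n$ and the bracket is that of vector fields. The reference obeys the constraints exactly when $d\equiv0$. For a floating base with single-DoF joints and $\Pi=[\,\mathbf 1\ \ {-A}\,]$, differentiating $M_bE=0$ gives

$$F(u,u')=Au\times Au'-I^{-1}\big[(\partial_uM_b)Eu'-(\partial_{u'}M_b)Eu\big].\tag{4}$$

Up to sign, this is the curvature of the mechanical connection [15]. It is obtained from $\partial M/\partial q$, the cross SO partial of inverse dynamics computed in Ref. [2].

**Assumption R.** *For every $\sigma\in[0,1]$, the values of $F_\sigma$ span $\mathbb R^k$.*

Suppose three revolute joints in different limbs have independent axes at some pose. Then the rank condition holds at that pose for almost all inertial parameters. Indeed, $F$ is rational in these parameters, so one example suffices. Take the bodies beyond each of the three joints to be balls centered on its axis. On these joints $F(u,u')=Au\times Au'$, and the three columns of $A$ are independent.

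**A norm on defects:** With all matrices evaluated at $q_r(\sigma)$, set

$$Q_0=(W_0E)^\top W_0E,\quad Q_1=(W_1E)^\top W_1E,\quad Q_2=(W_2\bar M)^\top W_2\bar M,$$

and $P(\nu)=Q_0+\nu^2Q_1+\nu^4Q_2$. For $\lambda\in\mathbb R^k$, regard $\lambda\cdot F_\sigma$ as a skew matrix and define

$$\kappa_\sigma(\lambda)=\max_{\nu>0}\ \nu\,\big\|P(\nu)^{-1/2}(\lambda\cdot F_\sigma)P(\nu)^{-1/2}\big\|_2 .$$

Under Assumption R, these are norms that are uniformly equivalent to $|\lambda|$ and Lipschitz in $\sigma$. The maximized quantity is $O(|\lambda|\nu/(1+\nu^4))$, so the maximum is attained in a fixed compact subset of $(0,\infty)$. The dual norm and the limiting cost are

$$\|d\|_\sigma=\max_{\kappa_\sigma(\lambda)\le1}\lambda\cdot d,\qquad J_\infty=\int_0^1\|d_\sigma\|_\sigma\,d\sigma .$$

For fixed $\sigma$ and $x\in H^2(\mathbb R;\mathbb R^n)$, Plancherel's theorem gives

$$\int\lambda\cdot F_\sigma(x,\dot x)\le\kappa_\sigma(\lambda)\int\big(x^\top Q_0x+\dot x^\top Q_1\dot x+\ddot x^\top Q_2\ddot x\big).\tag{5}$$

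**Notation:** Constants $c,C>0$, and those in $O(\cdot)$, depend only on the data in Eq. 1, the weights, and the path. The radius $\delta$ is chosen small first, and $T$ is then taken large. Unmarked norms of functions are in $L^2(0,T)$.

## III. A Normal Form along the Reference

The coordinates below are a time-varying version of the usual step-two coordinates of sub-Riemannian geometry [16], adapted to the weights.

Choose $N=N_\sigma$ with $\Pi N=\mathbf 1$ and $(W_0E)^\top W_0N=0$. Define $y=(x,z)\in\mathbb R^n\times\mathbb R^k$ by $q\ominus q_r=Ex+Nz$, with $E$ evaluated on the reference. Then $\dot q$ is linear in $(\dot y,1/T)$, and it equals $E\dot x+N\dot z+q_r'/T$ at $y=0$.

For small $y$, Eq. 1 can therefore be solved for $v$ and $\dot z$. Both are linear in $(\dot x,1/T)$, with coefficients smooth in $(\sigma,y)$. At $y=0$ one finds $v=\dot x+O(1/T)$ and $\dot z=-d/T$. Thus

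$$\dot z=\varphi:=f(\sigma,y)\dot x+g(\sigma,y)/T,\qquad f(\sigma,0)=0,\quad g(\sigma,0)=-d_\sigma.\tag{6}$$

Write $f\dot x=f_1(x,\dot x)+f_2(z,\dot x)+O(|y|^2)\dot x$, with $f_1,f_2$ bilinear. Replace $z$ by $z-\tfrac12f_1(x,x)-f_2(z,x)$. This preserves the form of Eq. 6, removes $f_2$, and leaves the skew part of $f_1$. The fields $(u,fu)$ span the range of $E$, and a bracket modulo that range depends only on the values of the fields at the point. Hence, in the new coordinates,

$$\dot z=\tfrac12F_\sigma(x,\dot x)-d_\sigma/T+O(|y|^2)\,\dot x+O(|y|/T).\tag{7}$$

The initial conditions become $y(0)=0$ and $\dot x(0)=0$.

Put $w=(x,z,\dot x,\ddot x)$ and $a=|y|+|\dot x|$. The chart is used for $a\le a_0$, a small constant. There $r$ is smooth in $(\sigma,1/T,w)$ and affine in $\ddot x$. At $1/T=0$, its linear part is

$$Lw=\big(W_0(Ex+Nz),\ W_1E\dot x,\ W_2\bar M\ddot x\big),$$

$$|Lw|^2=x^\top Q_0x+\dot x^\top Q_1\dot x+\ddot x^\top Q_2\ddot x+|W_0Nz|^2\ge c|w|^2.$$

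A tilde marks a variation, and $\tilde a=|\tilde y|+|\dot{\tilde x}|$. Taylor's theorem gives

$$\begin{aligned}
r&=Lw+O(a|w|+1/T),\\
Dr\,\tilde w&=L\tilde w+O\big((a+1/T)|\tilde w|+|\ddot x|\tilde a\big),\\
D^2r(\tilde w,\tilde w)&=O\big(\tilde a|\tilde w|+|\ddot x|\tilde a^2\big),\\
D\varphi&=O(a+1/T),\qquad \varphi_z=O(a^2+1/T),\\
D^2\varphi(\tilde w,\tilde w)&=F(\tilde x,\dot{\tilde x})+O\big((a+1/T)\tilde a^2\big).
\end{aligned}\tag{8}$$

**Lemma 1.** *If $\epsilon=\|r\|_{L^2(\Delta)}+1/T$ is sufficiently small, the trajectory lies in the chart on $\Delta$, and $\sup_\Delta a+\|w\|_{L^2(\Delta)}\le C\epsilon$.*

*Proof.* On $\Delta$, both $q$ and $q_r$ travel a distance $O(\epsilon)$. Their difference is $O(\epsilon)$ at some instant, so $y=O(\epsilon)$ throughout. Also $v=O(\epsilon)$ in $L^2$. Eq. 1 then gives $\dot v=O(\epsilon)$ in $L^1$, hence $v=O(\epsilon)$ in $L^\infty$, and hence $\dot v=O(\epsilon)$ in $L^2$. The relation between $v$ and $\dot x$ transfers these bounds to $\dot x$ and $\ddot x$. ∎

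In the tube, therefore, $a\le a_0/2$, and the following holds with $\eta=C\delta$:

$$\sup a\le\eta,\qquad \|w\|_{L^2(\Delta)}\le\eta\ \text{ for every cell},\qquad 1/T\le\eta.\tag{9}$$

From here on, trajectories in the chart are parameterized by $x\in H^2$ with zero initial data, and $z$ is determined by Eq. 6. This defines $DJ$, $H$, $G$, and $m$ at non-stationary trajectories as well. Define the costate by

$$\dot\lambda=r_z^\top r-\varphi_z^\top\lambda,\qquad\lambda(T)=0.\tag{10}$$

For any $\tilde z\in H^1$ with $\tilde z(0)=0$,

$$DJ\,\tilde x=\int r\cdot Dr\,\tilde w+\lambda\cdot(\dot{\tilde z}-D\varphi\,\tilde w),\tag{11}$$

since Eq. 10 makes the right side independent of $\tilde z$. When $\tilde z$ solves the linearized equation $\dot{\tilde z}=D\varphi\,\tilde w$, the same cancellation gives

$$G=\|Dr\,\tilde w\|^2,\qquad H=G+\int r\cdot D^2r(\tilde w,\tilde w)-\lambda\cdot D^2\varphi(\tilde w,\tilde w).\tag{12}$$

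For such variations, the Sobolev inequality gives $\sup_\Delta\tilde a\le C\|\tilde w\|_{L^2(\Delta)}$. Eq. 8 then yields $\|Dr\,\tilde w-L\tilde w\|\le C\eta\|\tilde w\|$. Thus, in the tube,

$$G\ge c\|\tilde w\|^2\ge c\|\tilde x\|_{H^2}^2.\tag{13}$$

## IV. Second-Order Conditions and Global Optimality

### A. Main result

**Theorem 1.** *Consider Eqs. 1–2 under Assumption R. There are $\delta,C,T_0>0$ such that the following hold for $T\ge T_0$.*

*(a) The minimum $J^*$ is attained, every global minimizer lies in the tube of radius $\delta$, and $|J^*-J_\infty|\le CT^{-1/8}$.*

*(b) Every stationary trajectory in the tube with $m\ge-1$ satisfies*

$$J\le(1-m)J_\infty+CT^{-1/8}.\tag{14}$$

*In particular, every SO stationary trajectory in the tube satisfies $J\le J^*+CT^{-1/8}$.*

The comparison is with all trajectories, including those outside the tube. If $d\not\equiv0$, then $J_\infty>0$, and the conclusion reads $J/J^*=1+O(T^{-1/8})$. Two examples show that neither the SO condition nor Assumption R can be dropped. Both use identity weights and a small constant $\gamma>0$.

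*Example 1:* Take a base with three symmetric wheels on its principal axes, and $h=0$. Then $A=-\mathrm{diag}(\beta_1,\beta_2,\beta_3)$ is constant, and Assumption R holds by Eq. 4. Let the reference turn the base about its first axis by $\gamma\sigma$ and the first wheel by $\beta_1\gamma\sigma$, so that $E^\top q_r'=0$. If the robot stays at rest, both tracking errors are orthogonal to the range of $E$. This trajectory is therefore stationary, and iLQR does not leave it. It lies in the tube and costs at least $\gamma^2T/6$, while $J^*=O(1)$.

*Example 2:* Take $\dot q=(v_1,v_2,q_1^2v_2)$, $\tau=\dot v$, and $q_r=(0,0,\gamma\sigma)$, so that $F=0$. Rest is stationary with $H=G$, and its cost is of order $T$. Now let $p$ be a smooth 1-periodic plane curve with $p(0)=\dot p(0)=0$ and $\oint p_1^2\,dp_2=1$. The motion $(q_1,q_2)=(\gamma/T)^{1/3}p(t)$ costs only $O(T^{1/3})$.

The proof first shows that the SO condition nearly confines the costate to the unit ball of $\kappa$. Stationarity then bounds the cost by the integral of $\lambda\cdot d$. A matching lower bound holds for all trajectories. Part (a) is completed in Sec. V.

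### B. The Hessian measures the costate

**Lemma 2.** *Suppose Eq. 9 holds with $\eta$ small. Fix $t_0\in[0,T]$, and put $\lambda_0=\lambda(t_0)$ and $\sigma_0=t_0/T$. For either sign, there is a variation with*

$$G=1+O(\sqrt\eta),\qquad H=1\pm\kappa_{\sigma_0}(\lambda_0)+O\big((1+|\lambda_0|)\sqrt\eta\big).$$

*Proof.* Let $\ell=\eta^{-1/2}\le T$, and let $K=[t_1,t_1+\ell]\subset[0,T]$ contain $t_0$. By Eqs. 8–9,

$$\int_K(|w|+|r|)\le C\eta\ell,\qquad\int_K(|w|^2+|r|^2)\le C\eta^2\ell.\tag{15}$$

Since $|r_z|\le C(1+|\ddot x|)$, Eq. 10 and Gronwall's inequality give $|\lambda-\lambda_0|\le C(1+|\lambda_0|)\sqrt\eta$ on $K$. Also $|\sigma-\sigma_0|\le\sqrt\eta$ there.

Let $\nu$ attain $\kappa=\kappa_{\sigma_0}(\lambda_0)$. The Hermitian matrix $i\nu\lambda_0\cdot F_{\sigma_0}$ changes sign under complex conjugation. Hence there is $u\in\mathbb C^n$ with

$$u^*P(\nu)u=2,\qquad u^*(i\nu\lambda_0\cdot F_{\sigma_0})u=\mp2\kappa.$$

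Fix a $(k+1)$-dimensional subspace of $C_c^\infty(0,1)$. For $\chi$ in this subspace, set

$$\tilde x=\ell^{-1/2}\chi\big((t-t_1)/\ell\big)\,\mathrm{Re}(ue^{i\nu t}).$$

The requirement $\tilde z(t_1+\ell)=0$ imposes $k$ linear conditions on $\chi$. It can thus be met with $\int\chi^2=1$, and $\tilde w$ then vanishes outside $K$.

On $K$, the bound $D\varphi=O(\eta)$ gives $|\tilde z|\le C\sqrt\eta\,\ell^{-1/2}$, so $|\tilde w|\le C\ell^{-1/2}$. By Eqs. 8, 12, and 15,

$$G=\|L_{\sigma_0}\tilde w\|^2+O(\sqrt\eta),$$

$$H=G-\int\lambda_0\cdot F_{\sigma_0}(\tilde x,\dot{\tilde x})+O\big((1+|\lambda_0|)\sqrt\eta\big).$$

In these two integrals, terms containing derivatives of $\chi$ are $O(1/\ell)$. So are the terms containing $e^{\pm2i\nu t}$, after an integration by parts. The term in $\tilde z$ is $O(\eta)$. The remaining terms equal $1$ and $\mp\kappa$, respectively. ∎

### C. Upper bound at stationary trajectories

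The next lemma contains Eq. 14. It allows a small gradient, which is needed for the algorithm.

**Lemma 3.** *Let a trajectory in the tube satisfy $m\ge-1$ and $|DJ\,\tilde x|\le\|\tilde x\|_{H^2}/T$ for all $\tilde x$. Then $\sup|\lambda|+\|w\|\le C$, Eq. 9 holds with $\eta=CT^{-1/4}$, and Eq. 14 holds.*

*Proof. Step 1: the costate.* Apply Lemma 2 with the minus sign. Since $H\ge-G\ge-2$,

$$c|\lambda|\le\kappa_\sigma(\lambda)\le3+C(1+|\lambda|)\sqrt\eta.$$

For small $\delta$, this bounds $\lambda$ by a constant independent of $\delta$ and $T$. The inequality $m\le H/G$ now gives, for all $t$ and any small $\eta$ satisfying Eq. 9,

$$\kappa_\sigma(\lambda(t))\le1-m+C\sqrt\eta.\tag{16}$$

*Step 2: a virial identity.* Let $0<\psi\le1$ satisfy $|\dot\psi|,|\ddot\psi|\le\psi/\sqrt T$. In Eq. 11, take $\tilde x=\psi x$ and $\tilde z=2\psi z$. The left side is $O(T^{-1/2})$, because $\|w\|\le C\sqrt T$ in the tube. Eqs. 7–8 give

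$$r\cdot Dr\,\tilde w=\psi\big(|Lw|^2+|W_0Nz|^2\big)+\psi\,O\big((\eta+T^{-1/2})|w|^2+|w|/T\big),$$

$$\dot{\tilde z}-D\varphi\,\tilde w=2\dot\psi z-2\psi d/T+\psi\,O\big(\eta|w|^2+|w|/T\big).$$

In the second line, the two terms $\psi F(x,\dot x)$ cancel, and $F(x,x)=0$.

Put $X=\int\psi|w|^2$. Then $\int\psi|w|/T\le T^{-1/2}(1+X)$. Dropping the nonnegative term $|W_0Nz|^2$ yields

$$\int\psi|Lw|^2\le\frac2T\int\psi\,\lambda\cdot d-2\int\dot\psi\,\lambda\cdot z+C(\eta+T^{-1/2})X+CT^{-1/2}.\tag{17}$$

For small $\delta$ and large $T$, the term in $X$ can be absorbed into the left side.

*Step 3: the amplitude.* Take $\psi=\mathrm{sech}((t-t_0)/\sqrt T)$, for which $\int\psi\le\pi\sqrt T$. Eq. 17 and the Cauchy–Schwarz inequality give

$$X\le CT^{-1/2}+CT^{-1/4}\sqrt X,$$

so $X\le CT^{-1/2}$. Since $t_0$ is arbitrary, $w$ and $r$ are $O(T^{-1/4})$ in $L^2(\Delta)$ on every cell. By Lemma 1, Eq. 9 holds with $\eta=CT^{-1/4}$.

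*Step 4: the cost.* Take $\psi=1$. Eq. 17 first gives $\|w\|\le C$. Together with Eq. 8, it then gives

$$J\le\frac1T\int\lambda\cdot d\,dt+CT^{-1/4}.$$

Finally, $\lambda\cdot d\le\kappa_\sigma(\lambda)\|d\|_\sigma$. Eq. 16 with $\eta=CT^{-1/4}$ now proves Eq. 14. ∎

### D. Lower bound for all trajectories

**Lemma 4.** *Every trajectory has $J\ge J_\infty-CT^{-1/8}$. Every trajectory with $J\le J_\infty+\delta^2/4$ lies in the tube and has $\|w\|\le C$.*

*Proof.* It suffices to consider $J\le J_\infty+1$. Call a cell *bad* if $\|r\|_{L^2(\Delta)}>T^{-1/8}$. There are at most $CT^{1/4}$ bad cells. On the union $U$ of the other cells, Lemma 1 gives $a\le CT^{-1/8}$ and $\int_U|w|^2\le C$. Hence

$$\int_U|r|^2=\int_U|Lw|^2+O(T^{-1/8}).$$

Take smooth functions with $\sum_j\chi_j^2=1$ on $\mathbb R$, supported in intervals of length $\ell=T^{5/8}$. They can be chosen with bounded overlap and $|\dot\chi_j|+|\ddot\chi_j|\le C/\ell$. Keep only those supported in the interior of $U$. The discarded supports cover a length at most $CT^{1/4}\ell=CT^{7/8}$ of $[0,T]$.

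For each remaining $j$, choose $T\sigma_j$ in its support. Choose $\lambda_j$ with $\kappa_{\sigma_j}(\lambda_j)\le1$ and $\lambda_j\cdot d_{\sigma_j}=\|d_{\sigma_j}\|_{\sigma_j}$. Set $\mu=\sum_j\chi_j^2\lambda_j$. Lipschitz dependence on $\sigma$ gives

$$\frac1T\int\mu\cdot d\ge J_\infty-CT^{-1/8}.$$

Apply Eq. 5 to each $\chi_jx$ with multiplier $\lambda_j$. By skew symmetry, its left integrand is $\chi_j^2\lambda_j\cdot F_{\sigma_j}(x,\dot x)$. Summing over $j$,

$$\int\mu\cdot F_\sigma(x,\dot x)\le\int_U|Lw|^2+C(1/\ell+\ell/T).$$

On the other hand, Eq. 7 and an integration by parts give

$$\frac12\int\mu\cdot F_\sigma(x,\dot x)=\frac1T\int\mu\cdot d-\int\dot\mu\cdot z+O(T^{-1/8}).$$

Here $|\int\dot\mu\cdot z|\le C\sqrt T/\ell=CT^{-1/8}$. Combining these estimates,

$$\tfrac12\int_U|r|^2\ge J_\infty-CT^{-1/8}.$$

This proves the first claim. If $J\le J_\infty+\delta^2/4$, the integral of $|r|^2$ over all bad cells is at most $\delta^2/2+CT^{-1/8}\le\delta^2$. The trajectory is then in the tube, and Lemma 1 gives $\|w\|\le C$. ∎

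## V. Continuation Algorithm

For $\theta\in[0,1]$, consider the problem with reference $q_r(\theta t/T)$ and with $1/T$ replaced by $\theta/T$ in Eq. 1. Lemmas 1–4 hold uniformly in $\theta$, with the nondecreasing limiting cost

$$J_\infty(\theta)=\int_0^\theta\|d_\sigma\|_\sigma\,d\sigma.$$

At $\theta=0$, the resting trajectory $x=0$ has zero cost.

**Algorithm 1.** Fix a small constant $c_1$ and a large constant $C_1$, and put $\Lambda=C_1T^{3/2}$. Start from $\theta=0$ and $x=0$.

1. Replace $\theta$ by $\min(1,\theta+c_1/\sqrt T)$, keeping $x$.
2. Let $s$ globally minimize $DJ\,s+\tfrac12H(s)+\tfrac\Lambda6\|s\|_{H^2}^3$, and replace $x$ by $x+s$.
3. If $\Lambda\|s\|_{H^2}>T^{-1/8}$, return to Line 2.
4. If $\theta<1$, return to Line 1. Otherwise output $x$.

Line 2 is the cubic-regularized Newton step of Nesterov and Polyak [17]. If the Hessian is $\Lambda$-Lipschitz along the step, they show the following, with proofs that apply unchanged in a Hilbert space:

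- The cost decreases by at least $\Lambda\|s\|_{H^2}^3/12$.
- The new gradient has norm at most $\Lambda\|s\|_{H^2}^2$.
- The new Hessian is bounded below by $-\tfrac32\Lambda\|s\|_{H^2}$.

The minimizer $s$ exists because $H$ is weakly lower semicontinuous. Indeed, $G$ is convex, and each term of $H-G$ contains at most one factor $\ddot{\tilde x}$.

**Theorem 2.** *Under Assumption R and for large $T$, Algorithm 1 stops after $O(T^4)$ Newton steps. Its output is a trajectory of Eq. 1 with $J\le J_\infty+CT^{-1/8}$, and hence with $J-J^*=O(T^{-1/8})$.*

*Proof.* Consider any point with $J\le J_\infty(\theta)+\delta^2/4$. By Lemma 4 and Lemma 5 (Appendix), the derivatives of $J$ in $(\theta,x)$ of order $j\le3$ are $O(T^{j/2})$ within distance $c/\sqrt T$ of that point.

Suppose inductively that Line 1 is entered with $J\le J_\infty(\theta)+\delta^2/8$. For small $c_1$, it is left with $J\le J_\infty(\theta)+\delta^2/4$. The optimality equation for $s$ gives

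$$\tfrac\Lambda2\|s\|_{H^2}^2\le C\sqrt T+CT\|s\|_{H^2}.$$

For large $C_1$, the step therefore has length at most $c/\sqrt T$, and the Hessian is $\Lambda$-Lipschitz along it. The cost decreases, so the same reasoning applies to each later step.

Every step that triggers the return in Line 3 lowers $J$ by at least $T^{-3/8}/(12\Lambda^2)$. Since $0\le J\le C$, there are $O(T^{27/8})$ steps for each $\theta$. After the last one, the gradient has norm at most $1/T$, and Eq. 13 gives $m\ge-CT^{-1/8}$.

Lemma 3 now yields $J\le J_\infty(\theta)+CT^{-1/8}$, which closes the induction. There are $O(\sqrt T)$ values of $\theta$, for a total of $O(T^{31/8})$ steps. The comparison with $J^*$ follows from Lemma 4. ∎

*Proof of Theorem 1.* Theorem 2 and Lemma 4 give $|J^*-J_\infty|\le CT^{-1/8}$. By Lemma 4, all global minimizers lie in the tube. A minimizing sequence eventually lies there too, with $x$ bounded in $H^2$. Along a subsequence, $(y,\dot x)$ converges uniformly and $r$ converges weakly, so the minimum is attained. This proves (a). Part (b) follows from Lemma 3 and (a). ∎

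## VI. Convergence of iLQR

**Theorem 3.** *Under Assumption R and for large $T$, the following hold.*

*(a) If $d\equiv0$, then $\rho(1)\le C/T$ at every global minimizer. This includes the fully actuated case $k=0$.*

*(b) If $d\not\equiv0$, then $\rho(\alpha)\ge1-C/T$ for every $\alpha>0$, at every SO stationary trajectory in the tube. This includes every global minimizer.*

*Proof.* (a) The reference is itself a trajectory, with $\tau=O(T^{-2})$. A global minimizer therefore has $\|r\|\le CT^{-3/2}$, and Eq. 9 holds with $\eta=C/T$. Thus $\int|r_z^\top r|\le C/T$ and $\int|\varphi_z|\le C$. Eq. 10 then gives $\lambda=O(1/T)$. Estimating Eq. 12 cell by cell and using Eq. 13,

$$|H-G|\le C\|\tilde w\|^2/T\le CG/T.$$

(b) The trajectory is shown to have a direction in which $H$ is small and $G$ is not. This direction shifts its oscillation in time.

First, the trajectory is smooth. By stationarity, $r_{\ddot x}^\top r$ is absolutely continuous. It is also an invertible affine function of $\ddot x$, with coefficients smooth in $(\sigma,y,\dot x)$. The usual bootstrap in the Euler–Lagrange equations therefore applies.

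Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi^2|d|^2d\sigma>0$. For small $p$, define $x_p$ by

$$x_p\big(t+pT\chi(\sigma)\big)=x(t).$$

Put $\sigma_p=\sigma+p\chi$ and $\zeta=1+p\chi'$. In the original time variable, the new trajectory has a $z$-component $Z$ that satisfies

$$\dot Z=f(\sigma_p,x,Z)\dot x+\zeta\,g(\sigma_p,x,Z)/T.$$

Its cost is half the squared norm of

$$\sqrt\zeta\ r\Big(\sigma_p,\ x,\ Z,\ \frac{\dot x}{\zeta},\ \frac{\ddot x}{\zeta^2}-\frac{p\chi''\dot x}{T\zeta^3}\Big).$$

By Lemma 3, the hypotheses of Lemma 5 hold for this family, so $d^2J/dp^2=O(T)$. At $p=0$ one has $\partial_px_p=-T\chi\dot x$. Stationarity then gives

$$H(\chi\dot x)=O(1/T).$$

Next, multiply Eq. 6 by $\chi^2d$ and integrate. Since $\|y\|\le C$, an integration by parts shows that the left side is $O(T^{-1/2})$. Therefore

$$\int_0^1\chi^2|d|^2d\sigma\le C\|y\|\,\|\chi\dot x\|+CT^{-1/2}.$$

It follows that $\|\chi\dot x\|\ge c$, and $G(\chi\dot x)\ge c$ by Eq. 13. Hence $m\le C/T$. For $\alpha\le4$, this gives $\rho(\alpha)\ge1-\alpha m\ge1-C/T$.

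Finally, Lemma 2 with the plus sign gives a variation with $H/G\ge1/2$. Thus $\rho(\alpha)\ge1$ for $\alpha\ge4$. ∎

In case (b), the linearized iLQR iteration needs $\Omega(T)$ steps to halve a worst-case error. The corresponding factor for the exact Hessian with a full step is zero whenever $m>0$.

## VII. Conclusions

For slow tracking under velocity constraints with full-rank curvature, the SO terms distinguish near-optimal trajectories from poor stationary ones in a fixed tube around the reference. They also yield a polynomial iteration bound for near-global optimization from rest. When the reference violates the constraints, dropping them removes any horizon-independent linear rate. When it obeys them, iLQR contracts almost as fast as Newton's method near the optimum.

The results are asymptotic, and the exponents $1/8$ and $4$ are not claimed to be sharp. Nothing is proved about local minimizers outside the tube or about the size of DDP's region of quadratic convergence. Time discretization, torque limits, and changing contacts remain to be treated.

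## Appendix: Smooth Dependence

**Lemma 5.** *Let $f$, $g$, and $r$ depend on an additional scalar $p$. Assume that $f$ vanishes at $y=0$ and that $r$ is affine in $\ddot x$. Assume also that $f$, $g$, and the coefficients of $r$ are bounded in $C^3$ as functions of $(p,y,\dot x)$, uniformly in $t$ and $T$.*

*Consider a trajectory with $a\le a_0/2$ and $\|w\|+\|r\|\le C$. Within distance $c/\sqrt T$ of its pair $(p,x)\in\mathbb R\times H^2$, all trajectories stay in the chart, and $D^jJ=O(T^{j/2})$ for $j=1,2,3$.*

*Proof.* Move along a segment from the given pair. As long as $z$ has changed by at most $T^{-1/2}$ in $L^\infty$, the trajectory stays in the chart and $\|w\|$ stays bounded.

The partials $\varphi_z$ and $\varphi_p$ are $O(a^2+1/T)$, so they are bounded in $L^1$. The partials $\varphi_x$ and $\varphi_{\dot x}$ are $O(a+1/T)$, so they are bounded in $L^2$. Gronwall's inequality gives $Dz=O(1)$ in $L^\infty$. For small $c$, the restriction on $z$ therefore holds along the entire segment.

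The second and third partials of $\varphi$ are bounded. Those involving only $p$ and $z$ are $O(|\dot x|+1/T)$. Each of the others is multiplied by a variation of $x$ or $\dot x$, which is bounded in both $L^2$ and $L^\infty$. In either case, the resulting coefficient is $O(\sqrt T)$ in $L^1$. Differentiating the equation for $z$ twice more gives $D^2z=O(\sqrt T)$ and $D^3z=O(T)$ in $L^\infty$.

Each term of $D^jr$ contains at most one factor $\ddot x$ or $\ddot{\tilde x}$. Hence $D^jr=O(T^{j/2})$ in $L^2$, and $\|r\|$ stays bounded. Differentiating $J=\tfrac12\|r\|^2$ proves the claim. ∎
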